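# A Horizon-Free Dynamic Stochastic Approximation Method for Randomly Perturbed Multi-stage Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$-stage stochastic convex optimization with arbitrarily dependent data, accessed by conditional sampling. Dynamic stochastic approximation and its accelerated variant use $O(\epsilon^{-2(T-1)})$ scenarios to reach accuracy $\epsilon$. We show that the dependence on $T$ disappears under smoothing. In our model, from the second stage on, every right-hand side and linear cost coefficient receives observable noise of size $\sigma$. The noise has a known regular density and is independent across stages and of the data.

For bounded decision sets, Lipschitz costs and penalized linking constraints, we construct an exactly unbiased estimator of the gradient of the value function. Its variance and expected cost are bounded independently of $T$. It yields an $\epsilon$-optimal first-stage decision in $K\epsilon^{-2}$ expected samples and first-order steps, where $K$ depends on neither $T$ nor $\epsilon$. For normalized problems with Gaussian noise and decisions in the unit $\ell_1$ ball of $\mathbb R^d$, we obtain $K\le d^{O(1)}\exp(O(\sigma^{-15}))$. Hard constraints are covered, with a larger $K$, for a bounded noise density under a uniform Slater condition. The exponent $2$ is optimal, and for Gaussian noise $K$ must be exponential in a power of $1/\sigma$. The constants are too large for practical use.

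## 1 Introduction

We study the problem

$$
\min_{x_1\in X_1} f_1(x_1)+\mathbb E\Big[\min_{x_2\in X_2} f_2(x_2)+\sigma\langle h_2,x_2\rangle+\cdots+\mathbb E\big[\min_{x_T\in X_T} f_T(x_T)+\sigma\langle h_T,x_T\rangle\big]\Big] \tag{1.1}
$$

subject to $A_1x_1\le b_1$ and $A_tx_t+B_tx_{t-1}\le b_t+\sigma g_t$ for $t\ge2$. The sets $X_t$ are compact and convex, the costs $f_t$ are convex, and each expectation is conditional on the past. The nominal data $\xi_t=(f_t,A_t,B_t,b_t)$ form an arbitrary stochastic process with $\xi_1$ deterministic. The vectors $g_t$ and $h_t$ are independent noise, revealed together with $\xi_t$. For $\sigma=0$, this is the problem of Zhou, Guo, Sun and Deng [23]. For $\sigma>0$, it is a smoothed instance in the spirit of Spielman and Teng [20], with the matrices left unperturbed.

The guarantees for sample average approximation grow exponentially with $T$ [18]. So do those for dynamic stochastic approximation (DSA) [9] and for A-DSPD [23], which needs only gradients of the stage costs. Zhang and Jaillet [22] obtain a bound linear in $T$, but exponential in $\epsilon^{-2}$. Dual dynamic programming has iteration bounds polynomial in $T$ for independent stages and fixed dimension [10]. Multilevel Monte Carlo attains the rate $\epsilon^{-2}$ for smooth nested expectations of fixed depth [16, 21]. Bounds polynomial in $1/\epsilon$ are also known for discounted planning with a regularized Bellman operator [5, 7, 12]. Problem (1.1) has no discounting or regularization, and its stage problems may be linear programs.

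Reducing the dependence on the number of stages is left open in [23]. We remove it altogether for perturbed problems, by a method that we call exact dynamic stochastic approximation (E-DSA). Both DSA and A-DSPD pass a stochastic $\epsilon$-subgradient from each stage to the preceding one, and each stage multiplies the cost by $\epsilon^{-2}$. E-DSA uses an unbiased gradient that can be produced at a cost independent of $T$ and $\epsilon$. It has three components.

- **Gradient estimator.** Given an approximate policy, we simulate it over a block of stages and subtract its regrets. A change of measure lets the simulation stop at the end of the block with probability at least $15/16$.
- **Accurate policy.** Truncated DSA gives a policy of fixed accuracy. Repeated policy improvement then reaches any higher accuracy at polynomial cost.
- **Regret correction.** The regret of an accurate policy is estimated without bias, using recursive gradient calls only rarely. The recursion becomes a subcritical branching process, so its expected size is bounded for all $T$.

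Table 1 compares the guarantees. The earlier bounds do not require $\sigma>0$, whereas ours does.

**Table 1.** Complexity for dependent data.

| Method | Accuracy | Cost |
|---|---|---|
| DSA, A-DSPD [9, 23], fixed $T$ | $\epsilon$ at the first stage | $O(\epsilon^{-2(T-1)})$ scenarios, $O(\epsilon^{-(2T-1)})$ updates |
| Online mirror descent [22] | $O(\epsilon)$ per stage on average | $O(T\min\{e^{C/\epsilon^2},(C/\epsilon)^{2T}\})$ gradient calls |
| E-DSA, under Assumption 2.1 | $\epsilon$ at any given stage | $K\epsilon^{-2}$ samples and updates, $K$ independent of $T$ |

Several ingredients have earlier sources. We use likelihood-ratio gradients [6], the performance-difference identity [8], and randomized multilevel estimation [3, 4, 15]. The fast convergence of policy improvement goes back to [14], and a similar squaring of the error drives [7]. Lemma 2.1 adapts the smoothing analysis of perturbed linear optimization [1]. Lemma 2.2 is a coupling by change of measure, as in [2]. Exponential decay of the effect of horizon truncation was proved for linear-quadratic problems in [19]. Truncation combined with DSA would give only a quasi-polynomial bound in $1/\epsilon$.

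**Outline of the paper.** Section 2 states the model and two consequences of the noise. Section 3 develops and analyzes E-DSA. Section 4 proves lower bounds, and Section 5 concludes.

### 1.1 Notation and Preliminaries

Norms are Euclidean or operator norms unless marked otherwise. We write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, $[a]_+=\max\{a,0\}$, and $\operatorname{osc} f=\sup f-\inf f$. Total variation distance is denoted by $\mathrm{TV}$. The history is $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, and we suppress it in function arguments. Minimizers and subgradients are selected measurably. Constants in $O(\cdot)$ are absolute from here on.

If $X$ is closed and convex, $x\in X$, and $x^+=\operatorname{Proj}_X(x-\eta e)$, then for all $w\in X$,

$$
2\eta\langle e,x^+-w\rangle\le\|x-w\|^2-\|x^+-w\|^2-\|x^+-x\|^2. \tag{1.2}
$$

## 2 The Perturbed Problem and Its Value Functions

### 2.1 Reformulation and Assumptions

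Set $v_{T+1}=0$. For $t=T,\dots,2$, define

$$
\begin{aligned}
F_t(q,h,x)&=\phi_t(q,x)+\sigma\langle h,x\rangle+v_{t+1}(x),\\
V_t(q,h)&=\min_{x\in X_t}F_t(q,h,x),\\
v_t(u)&=\mathbb E\big[V_t(B_tu-\sigma g_t,h_t)\mid\xi_{[t-1]}\big].
\end{aligned} \tag{2.1}
$$

We call $q$ the *input* of the stage. The first-stage problem is

$$
\min_{x\in X_1}\ \phi_1(x)+v_2(x). \tag{2.2}
$$

The penalized form of (1.1) has $\phi_t(q,x)=f_t(x)+Y\|[A_tx+q-b_t]_+\|$. We allow any convex Lipschitz $\phi_t$, which includes penalized nonlinear constraints. Hard constraints are treated in Section 3.5.

**Assumption 2.1.**

1. Each $X_t\subset\mathbb R^{n_t}$ is compact and convex, contains $0$, and has diameter at most $1$. Moreover, $B_t\in\mathbb R^{m_t\times n_{t-1}}$, $\|B_t\|\le1$, and $n_t,m_t\le d$.
2. The data $(\phi_t,B_t)$ are measurable functions of $\xi_{[t]}$. The function $\phi_t$ is convex on $\mathbb R^{m_t}\times X_t$, and $\phi_t(0,0)=0$. An oracle returns its value and a subgradient $(\phi'_q,\phi'_x)$ with $\|\phi'_q\|,\|\phi'_x\|\le1$. The same holds for $\phi_1$, without the argument $q$.
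3. We have $0<\sigma\le1$. All coordinates of all $g_t,h_t$ are i.i.d. and independent of the process $\xi$. Their density $p$ is known and absolutely continuous, with $\int (p')^2/p\le1$ and $\int z^4p(z)\,dz\le9$.

The unit bounds are normalizations. Item 3 holds for the standard Gaussian density, and for the density $\pi^{-1}\cos^2(z/2)$ on $[-\pi,\pi]$.

An algorithm may sample $\xi_{t+1}$ conditionally on any history it has generated, and it draws the noise itself. One *step* consists of a bounded number of samples, oracle calls, projections, evaluations of $p$ and $p'$, and products with $B_t$ or $B_t^\top$, plus $O(d)$ arithmetic operations.

By backward induction, $v_t$ is convex and $1$-Lipschitz. For $t>T$, we append dummy stages with $X_t=\{0\}$, $\phi_t=0$ and $B_t=0$.

We also write $p$ for the product density in any dimension, and we put $\psi=\nabla p/p$. The bound on the Fisher information gives

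$$
\mathbb E[\psi\psi^\top]\preceq I,\qquad \int\sqrt{p(z)p(z-a)}\,dz\ge1-\frac{\|a\|^2}{8},\qquad \mathrm{TV}\big(p,p(\cdot-a)\big)\le\frac{\|a\|}{2}. \tag{2.3}
$$

Indeed, in one dimension $\int(\sqrt{p(z-a)}-\sqrt{p(z)})^2dz\le a^2/4$. The integral in (2.3), called the affinity, is multiplicative over coordinates. Finally, $\mathrm{TV}^2\le2(1-\text{affinity})$.

For Gaussian noise, let $\omega$ be the larger of $1$ and $\max_{t\ge2}\mathbb E\max_{x\in X_t}\langle h_t,x\rangle$. For any other noise, let $\omega=\sqrt{3d}$. Put $|e|_t=\max_{x\in X_t}|\langle e,x\rangle|\le\|e\|$. In both cases,

$$
\mathbb E\max_{x\in X_t}\langle\psi(h_t),x\rangle\le\omega,\qquad \big\||h_t|_t\big\|_{L^2}\le3\omega. \tag{2.4}
$$

In the Gaussian case, the second bound follows from $\mathbb E|h_t|_t\le2\omega$ and the Poincaré inequality. We fix

$$
\Lambda=\sqrt{2\pi\omega/\sigma},\quad W=\lceil256\sigma^{-2}\rceil,\quad H=\lceil(32\Lambda W/\sigma)^2\rceil,\quad \ell=H+W,\quad M=\ell^2\sqrt d.
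$$

Then $4\cdot10^8\,\omega\sigma^{-7}\le\ell=O(\omega\sigma^{-7})$. We use this lower bound freely to absorb constants and powers of $\omega$ and $1/\sigma$ into powers of $\ell$.

**Definition 2.1.** The *regret* of $x$ is $\gamma_t(q,h,x)=F_t(q,h,x)-V_t(q,h)$. A *policy* $\chi$ is a randomized routine that maps $(\xi_{[t]},q,h)$ to a point of $X_t$, for $t\ge2$. It is *$\rho$-accurate with cost $C\ge1$* if, for every stage, history and input, its expected regret is at most $\rho$ and its expected number of steps is at most $C$. Both expectations are over $h\sim p$ and the internal randomness.

### 2.2 Growth of the Stage Objectives

The cost noise forces decisions of small regret to lie near the optimal decision.

**Lemma 2.1.** *Fix a stage, a history and an input $q$. Let $x^*$ minimize $F_t(q,h,\cdot)$, where $h\sim p$. Every random $x\in X_t$, possibly dependent on $h$, satisfies*

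$$
\mathbb E\|x-x^*\|\le\Lambda\sqrt{\mathbb E\gamma_t(q,h,x)}.
$$

*Proof.* Let $m(e)=\min_{w\in X_t}\{\phi_t(q,w)+v_{t+1}(w)+\langle e,w\rangle\}$ and $\bar m(e)=\mathbb E\,m(\sigma h+e)$. The function $m$ is concave and Lipschitz, with $\nabla m\in X_t$ almost everywhere. Differentiating once under the expectation and once on the density shows that $\bar m$ has bounded continuous first and second derivatives. By (2.4),

$$
\Delta\bar m(e)=-\sigma^{-1}\mathbb E\langle\nabla m(\sigma h+e),\psi(h)\rangle\ge-\omega/\sigma .
$$

Let $n$ be an independent standard Gaussian vector and $r>0$. The heat equation gives $\mathbb E\,\bar m(rn)\ge\bar m(0)-\omega r^2/(2\sigma)$.

For an upper bound, evaluate the objective defining $m(\sigma h+rn)$ at $x$ if $\langle n,x-x^*\rangle<0$, and at $x^*$ otherwise. Taking expectations gives

$$
\mathbb E\,\bar m(rn)\le\bar m(0)+\tfrac12\mathbb E\gamma_t(q,h,x)-\frac{r}{\sqrt{2\pi}}\mathbb E\|x-x^*\|.
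$$

Combining the two bounds and optimizing over $r$ proves the claim. ∎

### 2.3 A Bridge between Two Trajectories

Procedure 1 runs two trajectories $x,x'$ with common noise. A third trajectory $z$ moves gradually from the first to the second, and the motion is absorbed into its right-hand-side noise. Write $x_s^\lambda=(1-\lambda)x_s+\lambda x'_s$.

> **Procedure 1 (Bridge).** Given are $\xi_{[t]}$, points $u,u'\in X_t$, a policy $\chi$, and a mode $\mathbb P$ or $\mathbb Q$.
>
> Set $x_t=z_t=u$ and $x'_t=u'$. Draw $o$ uniformly from $\{0,\dots,H-1\}$, and put $\lambda_s=\min\{1,[s-t-o]_+/W\}$. For $s=t+1,\dots,t+\ell$:
>
> 1. Sample $\xi_s$ and set $a_s=B_s(z_{s-1}-x_{s-1}^{\lambda_s})/\sigma$.
> 2. In mode $\mathbb P$, draw $\tilde g_s\sim p$. In mode $\mathbb Q$, draw $g_s\sim p$. Define the other vector by $\tilde g_s=g_s+a_s$. Then draw $h_s\sim p$.
> 3. Call $\chi$ with $h_s$ and inputs $B_sx_{s-1}-\sigma g_s$ and $B_sx'_{s-1}-\sigma g_s$ to obtain $x_s$ and $x'_s$.
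> 4. If $\lambda_s=0$, set $z_s=x_s$. If $\lambda_s=1$, set $z_s=x'_s$. Otherwise, obtain $z_s$ by calling $\chi$ with $h_s$ and input $B_sz_{s-1}-\sigma\tilde g_s$.
>
> Let $R=\prod_s p(g_s)/\prod_s p(\tilde g_s)$. Draw $I\in\{0,1\}$ with mean $[1-R]_+$ in mode $\mathbb P$, and with mean $[1-1/R]_+$ in mode $\mathbb Q$.

The input of $z_s$ always equals $B_sx_{s-1}^{\lambda_s}-\sigma g_s$, which justifies reusing the calls in item 4. Thus, under $\mathbb P$, the sequence $z$ is an ordinary trajectory of $\chi$ from $u$. Under $\mathbb Q$, the sequence $x'$ is an ordinary trajectory from $u'$. In both modes, $z_{t+\ell}=x'_{t+\ell}$.

We also use $\mathbb P,\mathbb Q$ for the laws of the record $(o,(\xi_s,\tilde g_s,h_s,x_s,x'_s,z_s)_s)$. Their transition kernels differ only in the density of $\tilde g_s$, which is $p$ or $p(\cdot-a_s)$. Hence $R$ is their likelihood ratio, and every bounded function $\Psi$ of the record satisfies

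$$
\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi=\mathbb E_{\mathbb P}[I\Psi]-\mathbb E_{\mathbb Q}[I\Psi],\qquad \mathbb E_{\mathbb P}I=\mathbb E_{\mathbb Q}I=\mathrm{TV}(\mathbb P,\mathbb Q). \tag{2.5}
$$

**Lemma 2.2.** *If $\chi$ is $\rho$-accurate with $\rho\le1/(2H)$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/16$. This does not require the bound on $\phi'_x$.*

*Proof.* Under $\mathbb Q$, the pair $(x,x')$ is independent of $o$. For $\lambda\in[0,1]$, set $q_s^\lambda=B_sx_{s-1}^\lambda-\sigma g_s$ and

$$
\begin{aligned}
r_s(\lambda)&=\mathbb E_{\mathbb Q}\gamma_s(q_s^\lambda,h_s,x_s^\lambda),\\
\Gamma_s(\lambda)&=\mathbb E_{\mathbb Q}\big[(1-\lambda)v_{s+1}(x_s)+\lambda v_{s+1}(x'_s)-v_{s+1}(x_s^\lambda)\big].
\end{aligned}
$$

Since $v_{s+1}$ is convex and $1$-Lipschitz, $0\le\Gamma_s(\lambda)\le1/2$. Convexity of $\phi_s$, accuracy of $\chi$, and (2.1) give

$$
\mathbb E_{\mathbb Q}F_s(q_s^\lambda,h_s,x_s^\lambda)\le\mathbb E_{\mathbb Q}\big[(1-\lambda)v_s(x_{s-1})+\lambda v_s(x'_{s-1})\big]+\rho-\Gamma_s(\lambda).
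$$

Also, $\mathbb E_{\mathbb Q}V_s(q_s^\lambda,h_s)=\mathbb E_{\mathbb Q}v_s(x_{s-1}^\lambda)$. Therefore

$$
r_s(\lambda)\le\Gamma_{s-1}(\lambda)-\Gamma_s(\lambda)+\rho .
$$

Fix $1\le j<W$ and let $s=t+o+j$, so that $\lambda_s=j/W$. Averaging over $o$ telescopes the last inequality, and shows that $r_s(j/W)$ has mean at most $1/(2H)+\rho\le1/H$. Apply Lemma 2.1 to both $z_s$ and $x_s^{\lambda_s}$, conditionally on everything drawn before $h_s$. With Jensen's inequality, this gives

$$
\mathbb E_{\mathbb Q}\|z_s-x_s^{\lambda_s}\|\le2\Lambda/\sqrt H. \tag{2.6}
$$

At all other stages, $z_s=x_s^{\lambda_s}$.

Now split $a_s=\alpha_s+\beta_s$, where

$$
\alpha_s=B_s(x_{s-1}^{\lambda_{s-1}}-x_{s-1}^{\lambda_s})/\sigma,\qquad \beta_s=B_s(z_{s-1}-x_{s-1}^{\lambda_{s-1}})/\sigma .
$$

Let $\mathbb S$ be the law of the record when $\tilde g_s$ has conditional density $p(\cdot-\alpha_s)$. Coupling $\mathbb Q$ and $\mathbb S$ stage by stage, and using (2.3) and (2.6), gives

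$$
\mathrm{TV}(\mathbb Q,\mathbb S)\le\tfrac12\sum_s\mathbb E_{\mathbb Q}\|\beta_s\|\le\frac{W\Lambda}{\sigma\sqrt H}\le\frac1{32}.
$$

Given $o$, we have the deterministic bound $\|\alpha_s\|\le(\lambda_s-\lambda_{s-1})/\sigma$. Integrating out the stages backward and using (2.3), the affinity of $\mathbb P$ and $\mathbb S$ is at least $1-1/(8\sigma^2W)$. Hence $\mathrm{TV}(\mathbb P,\mathbb S)\le1/(2\sigma\sqrt W)\le1/32$. The triangle inequality finishes the proof. ∎

## 3 The E-DSA Algorithm

We first build a gradient estimator from a policy and a regret correction. We then construct these two objects and close the recursion.

### 3.1 The Gradient Estimator

A *correction* is a routine that receives $(\xi_{[s]},q,h)$ and the decision $x$ returned by $\chi$. Using fresh randomness, it returns a number $\hat r$. We require, for every history and input,

$$
\mathbb E\hat r^2\le1,\qquad |\mathbb E\hat r-\mathbb E\gamma_s(q,h,x)|\le\theta,\qquad \mathbb E[\text{steps}]\le C_r. \tag{3.1}
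$$

These expectations include $h$ and $x$. For a $\rho$-accurate policy, the trivial correction $\hat r=0$ has $\theta=\rho$ and $C_r=0$.

For a stage of a trajectory with predecessor $w$, noise $(g,h)$ and decision $x$, define the centered cost

$$
c=\phi_s(B_sw-\sigma g,x)-\phi_s(-\sigma g,0)+\sigma\langle h,x\rangle .
$$

By (2.4), $\|c\|_{L^2}\le2+3\omega\le5\omega$.

> **Procedure 2 (Value difference $D_t$ and gradient $G_t$).** Both return $0$ if $t\ge T$. Otherwise, given $\xi_{[t]}$ and $u\in X_t$:
>
> **$D_t(u)$.** Run Procedure 1 with $u'=0$ twice, independently, once in each mode. In mode $\mathbb P$, sum $c-\hat r$ along $z$, with noise $\tilde g$. In mode $\mathbb Q$, sum $c-\hat r$ along $x'$, with noise $g$. In each run with $I=1$, add a fresh call $D_{t+\ell}(z_{t+\ell})$ at that run's final history. Return the first total minus the second.
>
> **$G_t(u)$.** Sample $\xi_{t+1},g,h$, and set $q=B_{t+1}u-\sigma g$. Call $\chi$ to obtain $x$, and compute its correction $\hat r$. Set
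> $$S=\phi_{t+1}(q,x)-\phi_{t+1}(q,0)+\sigma\langle h,x\rangle-\hat r+D_{t+1}(x).$$
> Return $B_{t+1}^\top\big(\phi'_q(q,0)+\sigma^{-1}S\,\psi(g)\big)$, where $\phi'_q$ refers to $\phi_{t+1}$.

**Lemma 3.1.** *Let $\chi$ be $1/(2H)$-accurate with cost $C_\chi$, and let (3.1) hold at all stages $s>t$. Then $v_{t+1}$ is differentiable, and for every history and $u\in X_t$,*

$$
\|\mathbb EG_t(u)-\nabla v_{t+1}(u)\|\le\ell^2\theta,\qquad \|G_t(u)\|_{L^2}\le M,\qquad \mathbb E[S^2\mid\xi_{t+1},g]\le\ell^4 .
$$

*A call to $G_t$ takes at most $11\ell(C_\chi+C_r)$ expected steps.*

*Proof.* We first show, by backward induction on $s\ge t$, that

$$
\big|\mathbb ED_s(u)-v_{s+1}(u)+v_{s+1}(0)\big|\le3\ell\theta,\qquad \|D_s(u)\|_{L^2}\le24\ell\omega, \tag{3.2}
$$

and that $D_s$ takes at most $10\ell(C_\chi+C_r)$ expected steps. This is trivial for $s\ge T$.

Telescope (2.1) along $z$ under $\mathbb P$ and along $x'$ under $\mathbb Q$. The centering terms have the same expectation in both modes, and so does $v_{s+\ell+1}(0)$. With $\Psi=v_{s+\ell+1}(z_{s+\ell})-v_{s+\ell+1}(0)$, we obtain

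$$
v_{s+1}(u)-v_{s+1}(0)=\mathbb E_{\mathbb P}\Big[\sum(c-\gamma)+\Psi\Big]-\mathbb E_{\mathbb Q}\Big[\sum(c-\gamma)+\Psi\Big].
$$

By (2.5), we may replace $\Psi$ by $I\Psi$ in both terms. Lemma 2.2 gives $\mathbb EI\le1/16$. The induction hypothesis now bounds

- the bias by $2\ell\theta+\frac18\cdot3\ell\theta$;
- the $L^2$ norm by $2\ell(5\omega+1)+2\cdot\frac14\cdot24\ell\omega$;
- the expected number of steps by $2\ell(1+3C_\chi+C_r)+\frac18\cdot10\ell(C_\chi+C_r)$.

This completes the induction.

Next, define the bounded function $Z(q)=\mathbb E_hV_{t+1}(q,h)-\phi_{t+1}(q,0)-v_{t+2}(0)$. Up to a constant,

$$
v_{t+1}(u)=\mathbb E\,\phi_{t+1}(B_{t+1}u-\sigma g,0)+\mathbb E\,Z(B_{t+1}u-\sigma g).
$$

Because $g$ has a density, the first term is differentiable, with gradient $\mathbb E[B_{t+1}^\top\phi'_q(q,0)]$. Differentiating the density in the second term gives the gradient $\sigma^{-1}\mathbb E[Z(q)B_{t+1}^\top\psi(g)]$.

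Conditionally on $(\xi_{t+1},g)$, the mean of $S$ is within $\theta+3\ell\theta\le4\ell\theta$ of $Z(q)$. Its conditional $L^2$ norm is at most $2+3\omega+24\ell\omega\le25\ell\omega\le\ell^2$. By (2.3), the bias of $G_t$ is therefore at most $4\ell\theta/\sigma$, and its $L^2$ norm is at most $1+25\ell\omega\sqrt d/\sigma$. The bound on the steps follows by adding the costs of the three calls. ∎

### 3.2 Construction of an Accurate Policy

The first policy is the recursion of Lan and Zhou [9], applied to a truncated horizon.

**Lemma 3.2.** *There is an $\ell^{-10}$-accurate policy with cost $C_*=\exp(O(\ell\log^2\ell))$.*

*Proof.* Let $\rho=\ell^{-10}$ and $L=\ell\lceil\log_2(2/\rho)\rceil$. To decide at stage $t$, delete all stages after $t+L$. Denote the resulting functions by $\bar F,\bar V,\bar v$.

*Truncation error.* For $\tau\in[0,1]$, add $\tau v_{t+L+1}$ to the last cost of the truncated problem. Let $w_\tau(u)$ be its cost-to-go from $u\in X_t$. Then $w_0=\bar v_{t+1}$ and $w_1=v_{t+1}$. The function $\tau\mapsto w_\tau(u)$ is concave and Lipschitz. It has the supergradient

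$$
e_\tau(u)=\mathbb E\,v_{t+L+1}(x_{t+L}),
$$

where $x$ follows an optimal policy of the $\tau$-problem from $u$.

Lemma 2.2 applies to this policy. Suppose a bounded function of a history and a decision has oscillation at most $\delta$ in the decision. Subtract its minimum over decisions, which depends only on the history. By Lemma 2.2, its conditional expectation $\ell$ stages earlier has oscillation at most $\delta/16$. Iteration gives $\operatorname{osc} e_\tau\le16^{-L/\ell}$. Integrating over $\tau$, we obtain $\operatorname{osc}(v_{t+1}-\bar v_{t+1})\le\rho/2$ on $X_t$.

*Solving the truncated problem.* Put $N=\lceil(10\omega(L+1)/\rho)^2\rceil$ and $\eta=1/(2\sqrt N)$. At stage $s$, given $(q,h)$, start from $x^1=0$ and perform $N$ updates

$$
x^{k+1}=\operatorname{Proj}_{X_s}\big(x^k-\eta(\phi'_x(q,x^k)+\sigma h+G^k)\big).
$$

Return the averages $\bar x$ of $x^k$ and $\bar y$ of $\phi'_q(q,x^k)$ over $k\le N$. If $s=t+L$, take $G^k=0$. Otherwise, take $G^k=B_{s+1}^\top\bar y_+$, where $\bar y_+$ is returned by the same routine at a freshly sampled successor of $x^k$. In particular, $\|G^k\|\le1$.

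By (1.2), for every $w\in X_s$,

$$
\frac1N\sum_k\langle\phi'_x(q,x^k)+\sigma h+G^k,x^k-w\rangle\le\delta(h):=\frac2{\sqrt N}+\frac{|h|_s}{N}.
$$

Suppose the conditional mean of each $G^k$ is an $e$-subgradient of $\bar v_{s+1}$ at $x^k$, relative to $X_s$. Joint convexity then gives, for all $q'$ and $w$,

$$
\bar F_s(q',h,w)\ge\mathbb E\big[\bar F_s(q,h,\bar x)+\langle\bar y,q'-q\rangle\mid h\big]-e-\delta(h).
$$

Minimize over $w$, and use $\mathbb E\delta(h)\le5\omega/\sqrt N$. The mean of $B_s^\top\bar y$ is then an $(e+5\omega/\sqrt N)$-subgradient of $\bar v_s$. Taking $q'=q$ gives the same bound on the expected truncated regret of $\bar x$.

Backward induction bounds the truncated regret at stage $t$ by $5\omega(L+1)/\sqrt N\le\rho/2$. The true regret is thus at most $\rho$. The routine takes at most $2N^{L+1}$ steps, where $L=O(\ell\log\ell)$ and $N=\ell^{O(1)}$. ∎

Using Lemma 3.2 at higher accuracies would cost a quasi-polynomial number of steps. The next lemma avoids this, and its cost has no explicit dependence on $d$.

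**Lemma 3.3.** *For every $0<\rho\le\ell^{-10}$, there is a $\rho$-accurate policy with cost $C_*\rho^{-39}$.*

*Proof.* We first show that a $\rho$-accurate policy with cost $C$, where $\rho\le\ell^{-10}$, yields a $\rho^{3/2}$-accurate policy with cost $\rho^{-13}C$.

Use Procedure 2 with $\hat r=0$. By Lemma 3.1, the bias of $G_t$ is at most $\ell^2\rho$. Set $J=\lceil\rho^{-8}\rceil$ and $\tau=\ell^2J^{1/4}$. Let $\bar G$ be the average of $J$ independent copies of $G_t(u)$, in each of which $S$ is replaced by $0$ when $|S|>\tau$. We claim that

$$
\mathbb E|\bar G-\mathbb EG_t(u)|_t\le\ell^3J^{-1/4}. \tag{3.3}
$$

Let $\zeta_i$ be the vector $B_{t+1}^\top\psi(g)$ in copy $i$, and let $\varepsilon_i$ be independent random signs. Then

$$
\mathbb E\Big|\frac1J\sum_i\varepsilon_i\zeta_i\Big|_t\le\frac{2\omega}{\sqrt J}.
$$

For Gaussian noise, this holds because the average is conditionally a centered Gaussian vector with covariance at most $I/J$. For other noise, it follows from the Euclidean second moment. The same argument gives $\mathbb E|\zeta_i|_t\le2\omega$.

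There are three contributions to (3.3). The terms $B_{t+1}^\top\phi'_q$ contribute at most $J^{-1/2}$. By symmetrization and the contraction principle [11], the centered truncated terms contribute at most $4\omega\tau/(\sigma\sqrt J)$. Since $\mathbb E[S^2\mid\xi_{t+1},g]\le\ell^4$, truncation changes the mean by at most $2\omega\ell^4/(\sigma\tau)$ in $|\cdot|_t$. These bounds prove (3.3).

The new policy sets $N=\lceil\rho^{-4}\rceil$, $\eta=1/(4\sqrt N)$ and $x^1=0$. It performs $N$ updates

$$
x^{k+1}=\operatorname{Proj}_{X_t}\big(x^k-\eta(\phi'_x(q,x^k)+\sigma h+\bar G^k)\big),
$$

with a fresh batch at each $x^k$, and returns $x^{k+1}$ for a uniformly random $k\le N$.

Let $e^k=\bar G^k-\mathbb E[G_t(x^k)\mid x^k]$. The function $\phi_t(q,\cdot)+v_{t+1}$ is convex and $2$-Lipschitz. Hence

$$
\gamma_t(q,h,x^{k+1})\le\langle\phi'_x(q,x^k)+\nabla v_{t+1}(x^k)+\sigma h,\,x^{k+1}-x^*\rangle+4\|x^{k+1}-x^k\|.
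$$

By (1.2), the right side is at most

$$
\frac{\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2}{2\eta}+8\eta+\ell^2\rho\|x^{k+1}-x^*\|+2|e^k|_t .
$$

Let $\rho'$ be the expected regret of the output. Averaging and applying Lemma 2.1 gives

$$
\rho'\le4\rho^2+2\ell^3\rho^2+\ell^2\rho\Lambda\sqrt{\rho'}.
$$

Thus $\rho'\le(8+4\ell^3+\ell^4\Lambda^2)\rho^2\le\ell^5\rho^2\le\rho^{3/2}$. The cost is at most $N(1+J(1+11\ell C))\le\rho^{-13}C$.

Starting from Lemma 3.2, after $i$ improvements the accuracy is $\rho_i=\ell^{-10(3/2)^i}$. The cost is at most $C_*\prod_{j<i}\rho_j^{-13}\le C_*\rho_i^{-26}$. Stop at the first $\rho_i$ that is at most the target $\rho$. Then $\rho_i\ge\rho^{3/2}$, which proves the lemma. ∎

### 3.3 Unbiased Regret Estimation

We need a second-moment bound for the stochastic subgradient method. We discard large gradients, as in [13]. The proof is in Appendix A.

**Lemma 3.4.** *Let $F$ be convex on a compact convex set of diameter at most $1$, with minimizer $x^*$. Suppose unbiased subgradients with $L^2$ norm at most $\mu$ are available. Run $n$ projected steps from $x^1$ with step size $r/(\mu\sqrt n)$, where $0<r\le1$. Replace any sampled subgradient of norm greater than $\mu\sqrt n$ by zero. Then the average $\bar x$ of $x^1,\dots,x^n$ satisfies*

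$$
\|F(\bar x)-F(x^*)\|_{L^2}\le\frac{8\mu}{\sqrt n}\Big(r+\frac{\|x^1-x^*\|^2}{r}\Big).
$$

The following lemma is the key to closing the recursion. It estimates the regret exactly, with far less than one gradient call on average.

**Lemma 3.5.** *Let $\chi$ be $M^{-192}$-accurate. Suppose that, at every history and point, $G_s$ is unbiased for $\nabla v_{s+1}$, has $L^2$ norm at most $M$, and takes at most $C_G$ expected steps. Then there is a stage-$s$ correction satisfying (3.1) with*

$$
\theta=0,\qquad C_r=2+\frac{C_G}{22\ell}.
$$

*Proof.* Fix the history and input. Given $h$, the vector $\phi'_x+\sigma h+G_s$ is an unbiased subgradient of $F=F_s(q,h,\cdot)$. Its $L^2$ norm is at most $\mu=1+\|h\|+M$, and $\mathbb E\mu^4\le(2M)^4$. Put

$$
N_j=2^jM^{64},\qquad n_j=\lceil\mu^2N_j\rceil .
$$

*Approximate minimizers.* Let $z_0$ be the decision of $\chi$. For $j\ge1$, compute $z_j$ by two runs of Lemma 3.4, each with $n_j$ steps. The first starts at $0$ and uses $r=1$. The second starts at the output of the first and uses $r=N_j^{-1/16}$. Write $\gamma_j=F(z_j)-F(x^*)$. We claim that, for all $j\ge0$,

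$$
\mathbb E\gamma_j^2\le\ell N_j^{-9/8},\qquad \mathbb E\|z_j-x^*\|^2\le\ell N_j^{-1/8}. \tag{3.4}
$$

For $j\ge1$, the first run has expected regret at most $16N_j^{-1/2}$. Let $a\le1$ be the distance from its output to $x^*$. Lemma 2.1 gives $\mathbb Ea^4\le\mathbb Ea\le4\Lambda N_j^{-1/4}$. Lemma 3.4, applied to the second run, now gives

$$
\mathbb E\gamma_j^2\le\frac{128}{N_j}\Big(r^2+\frac{\mathbb Ea^4}{r^2}\Big)\le128(1+4\Lambda)N_j^{-9/8}\le\ell N_j^{-9/8}.
$$

For $j=0$, we have $\gamma_0\le\mu$ and $\mathbb E\gamma_0\le N_0^{-3}$. Hence

$$
\mathbb E\gamma_0^2\le(\mathbb E\gamma_0\,\mathbb E\gamma_0^3)^{1/2}\le(8M^3N_0^{-3})^{1/2}\le N_0^{-9/8}.
$$

In both cases, Lemma 2.1 gives $\mathbb E\|z_j-x^*\|^2\le\Lambda(\mathbb E\gamma_j^2)^{1/4}$. This proves (3.4).

*Level differences.* For $j\ge1$, take $n_j$ independent uniform points on the segment $[z_j,z_{j-1}]$, and draw an unclipped stochastic subgradient at each. Let $\Delta_j$ be the average of their inner products with $z_{j-1}-z_j$.

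Given $(h,z_{j-1},z_j)$, the mean of $\Delta_j$ is $\gamma_{j-1}-\gamma_j$, by integration along the segment. Its conditional variance is at most $\|z_{j-1}-z_j\|^2/N_j$. By (3.4),

$$
\mathbb E\Delta_j^2\le\ell N_j^{-9/8}\big(2^{9/8}+1+2\cdot2^{1/8}+2\big)\le8\ell N_j^{-9/8}.
$$

*Randomization.* Select level $j\ge1$ with probability $P_j=N_j^{-17/16}$, and no level with the remaining probability. If $j$ is selected, compute only $z_{j-1},z_j,\Delta_j$ and return $\hat r=\Delta_j/P_j$. Otherwise, return $0$.

Since $\sum_j\mathbb E|\Delta_j|<\infty$ and $\mathbb E\gamma_j\to0$, we have $\mathbb E\hat r=\mathbb E\gamma_0$. Also, $\sum_{j\ge1}N_j^{-1/16}\le23M^{-4}$. Therefore $\mathbb E\hat r^2\le184\ell M^{-4}\le1$.

Level $j$ makes at most $5n_j$ gradient calls, and $\mathbb En_j\le5M^2N_j$. The expected number of calls is thus at most

$$
25M^2\sum_{j\ge1}N_j^{-1/16}\le575M^{-2}\le\frac1{22\ell}.
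$$

Each call and its update take at most $1+C_G$ expected steps, which gives the stated $C_r$. ∎

### 3.4 Convergence Analysis of E-DSA

> **Algorithm 1 (E-DSA).** Use Procedure 2 with the $M^{-192}$-accurate policy of Lemma 3.3 and the corrections of Lemma 3.5. Set $N=\lceil(1+M)^2\epsilon^{-2}\rceil$, $\eta=1/((1+M)\sqrt N)$ and $x^1=0$. For $k=1,\dots,N$, update
> $$x^{k+1}=\operatorname{Proj}_{X_1}\big(x^k-\eta(\phi_1'(x^k)+G_1(x^k))\big).$$
> Return the average $\bar x$ of $x^1,\dots,x^N$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. For every $T$, stage $t$, history and $u\in X_t$, the estimator used in Algorithm 1 satisfies*

$$
\mathbb EG_t(u)=\nabla v_{t+1}(u),\qquad \|G_t(u)\|_{L^2}\le M.
$$

*Its expected number of steps is at most $d^{O(1)}\exp(O(\ell\log^2\ell))$.*

*Proof.* Let $C_\chi$ be the cost of the policy, and put $C_G=66\ell C_\chi$. We prove the two displayed properties and the cost bound $C_G$ by backward induction. They are trivial for $t\ge T$.

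Suppose they hold at all stages $s>t$. Lemma 3.5 provides corrections at these stages with $\theta=0$ and $C_r=2+3C_\chi$. By Lemma 3.1, $G_t$ is unbiased and has $L^2$ norm at most $M$. Its expected number of steps is at most $11\ell(4C_\chi+2)\le C_G$. This completes the induction.

Finally, $C_\chi=C_*M^{O(1)}$ by Lemma 3.3, and $C_*$ is bounded in Lemma 3.2. ∎

**Theorem 3.2.** *Suppose Assumption 2.1 holds, and let $0<\epsilon\le1$. For every $T$, Algorithm 1 returns $\bar x\in X_1$ with*

$$
\mathbb E[\phi_1(\bar x)+v_2(\bar x)]-\min_{x\in X_1}\{\phi_1(x)+v_2(x)\}\le\epsilon
$$

*in at most $K\epsilon^{-2}$ expected steps, where*

$$
K=d^{O(1)}\exp\Big(O\big(\omega\sigma^{-7}\log^2(2\omega/\sigma)\big)\Big).
$$

*Moreover:*

*(a) If the noise is Gaussian and every $X_t$ lies in the unit $\ell_1$ ball, then $K\le d^{O(1)}\exp(O(\sigma^{-15}))$.*

*(b) There is an $\epsilon$-accurate policy with cost $K\epsilon^{-2}$. Together with $\bar x$, it has total expected cost within $T\epsilon$ of the optimum.*

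*Proof.* The update direction is an unbiased subgradient with $L^2$ norm at most $1+M$. Summing (1.2) and taking expectations bounds the error by

$$
\frac1{2\eta N}+\frac{\eta(1+M)^2}{2}=\frac{1+M}{\sqrt N}\le\epsilon .
$$

The step bound follows from Theorem 3.1 and $\ell=O(\omega\sigma^{-7})$.

For (a), we have $\omega^2\le2\log(2d)$. Young's inequality gives

$$
\omega\sigma^{-7}\log^2(2\omega/\sigma)=O\big(\omega^{18/17}\sigma^{-120/17}\big)=O(\omega^2+\sigma^{-15}).
$$

For (b), apply the same iteration to $F_t(q,h,\cdot)$, with $1+M$ replaced by $1+\|h\|+M$. By (2.1), the total excess cost is the sum of the expected stage regrets. ∎

### 3.5 Sufficient Conditions for Hard Constraints

We return to (1.1). The uniform Slater argument in [23, Proposition 2.2] gives recursive multiplier bounds that can grow with $T$. Bounding oscillations, instead of Lipschitz constants, removes this growth.

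**Corollary 3.1.** *In (1.1), suppose that $f_t$ has computable subgradients of norm at most $G$, that $\operatorname{diam}X_t\le\Omega$, that $\|A_t\|,\|B_t\|\le a$, and that all dimensions are at most $d$. Here $G,\Omega,a\ge1$. Let Assumption 2.1(3) hold with density $\pi^{-1}\cos^2(z/2)$ on $[-\pi,\pi]$. Suppose there is $\kappa>0$ such that, for every stage, history and $u\in X_{t-1}$, some $\bar x\in X_t$ satisfies*

$$
A_t\bar x+B_tu-b_t\le-(\kappa+\pi\sigma)\mathbf 1,
$$

*with $B_1u=0$. Then, for $0<\epsilon\le1$, a first-stage decision with expected absolute objective error and expected constraint violation at most $\epsilon$ can be found in $K'\epsilon^{-2}$ expected steps. The constant $K'$ is independent of $T$ and $\epsilon$, and $\log K'$ is bounded by a polynomial in $d,1/\sigma,1/\kappa,a,G,\Omega$.*

*Proof.* Every perturbed stage problem has Slater margin $\kappa$. Its stage cost has oscillation at most $\Theta=(G+\pi\sigma\sqrt d)\Omega$. Put

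$$
\delta=\min\{1,\kappa/(a\Omega)\},\qquad Y=2\Theta/(\delta\kappa).
$$

We argue backward in $t$, with $v_t$ denoting the constrained value functions.

Let $w$ minimize $v_{t+1}$ on $X_t$. For any predecessor and its Slater point $\bar x$, the point $(1-\delta)\bar x+\delta w$ is feasible. Comparing its cost with the sum of the minimal stage cost and $v_{t+1}(w)$ gives

$$
\operatorname{osc} v_t\le\Theta+(1-\delta)\operatorname{osc} v_{t+1}.
$$

Hence $\operatorname{osc} v_t\le\Theta/\delta$ for all $t$. Evaluating the Lagrangian at $\bar x$ shows that every optimal multiplier satisfies $\kappa\|y^*\|_1\le\Theta+\Theta/\delta$. Thus $\|y^*\|\le Y$. The penalty $(2Y+1)\|[\cdot]_+\|$ is therefore exact, and the constrained and penalized value functions agree on $X_{t-1}$. In particular, $v_t$ is continuous, as the next induction step requires.

To normalize, put $\Omega'=\max\{\Omega,2Y+1\}$ and $R=\max\{a\Omega',G+(2Y+1)a\}$. Translate each $X_t$ to contain $0$. Divide decisions by $\Omega'$, inputs by $R$, and costs by $R\Omega'$. After removing additive constants, Assumption 2.1 holds with noise level $\sigma/R$. Apply Theorem 3.2 with accuracy $\epsilon/(R\Omega')$.

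In the original units, let $E$ be the signed objective error of the output and $r$ its constraint violation. The penalized gap is $E+(2Y+1)r$, and duality gives $E\ge-Yr$. Both $|E|$ and $r$ are therefore at most the penalized gap. ∎

## 4 Lower Bounds

The form of the bound in Theorem 3.2 is necessary, apart from the power of $1/\sigma$ and the dimension dependence. The second construction below iterates Shamir's secret-sharing scheme [17].

**Theorem 4.1.** *Consider randomized algorithms with conditional sampling access, and instances satisfying Assumption 2.1.*

*(a) For every $\sigma\in(0,1]$ and $\epsilon\le1/16$, expected error $\epsilon$ requires $\Omega(\epsilon^{-2})$ expected samples in the worst case, even for $T=2$ and $d=1$.*

*(b) For Gaussian noise and $\sigma\le10^{-6}$, expected error $\sigma^{1/4}/6$ requires more than $2^{\sigma^{-1/2}/40-4}$ expected samples in the worst case. This holds with $d\le1/\sigma$, $T\le\sigma^{-1/2}$, and all $X_t$ in the unit $\ell_1$ ball.*

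*Proof.* For (a), take $X_1=[0,1]$, $X_2=\{0\}$, $\phi_1=0$ and $\phi_2(q,x)=q$. Let $B_2\in\{-1,1\}$ have mean $8\epsilon$ or $-8\epsilon$. Thresholding the output at $1/2$ identifies the sign with probability at least $3/4$. The classical bound for testing the bias of a coin proves (a).

For (b), choose a prime $k\in[\sigma^{-1/2}/40,\sigma^{-1/2}/20]$, and set $T=k-1$. At each stage $t\ge2$, an independent uniform index $i_t\in\mathbb Z_k\setminus\{0\}$ is revealed.

Each node of this tree carries a hidden symbol in $\mathbb Z_k$. The root symbol $s_0$ is uniform. A node with symbol $s$ has an independent uniform slope $\alpha$, and its child $i$ has symbol $s+\alpha i$. The symbols are fixed as part of the instance. Only leaf symbols appear in the data.

*The noiseless problem.* A decision $w_t$ is a probability vector on the pairs $(a,\alpha')\in\mathbb Z_k^2$. Let $E_iw$ be the law of $a+\alpha'i$ under $w$, so that $\|E_i\|=\sqrt k$. Stage $t\ge2$ costs $\|E_0w_t-E_{i_t}w_{t-1}\|$. At a leaf with symbol $s$, add the terminal cost $-(E_0w_T)_s$.

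Consider a stage-$t$ node with symbol $s$. We claim that the least cost-to-go, subject to $E_0w_t=\nu$, is

$$
\text{const}-\mu_t\nu_s,\qquad \mu_t=\Big(1-\frac1{k-1}\Big)^{T-t}.
$$

This is clear at $T$. Suppose it holds at $t+1$. Since $\mu_{t+1}\le1$, it is optimal for each child to match its input exactly. The pair $(a,\alpha')$ then earns $\mu_{t+1}$ times the fraction of children at which $a+\alpha'i=s+\alpha i$. The largest such fraction is $1$ if $a=s$, and $1/(k-1)$ otherwise. This proves the claim.

Since $\mu_1\ge1/e$, the first-stage error is at least $(1-(E_0w_1)_{s_0})/e$.

*Scaling and noise.* Put $x_t=w_t/2$, $B_t=E_{i_t}/\sqrt k$, and

$$
\phi_t(q,x)=\tfrac12\|E_0x/\sqrt k-q\|.
$$

At stage $T$, add $-(E_0x)_s/(2\sqrt k)$. These choices divide all costs by $4\sqrt k$. After translation and removal of constants, Assumption 2.1 and the $\ell_1$ condition hold, with $d=k^2$.

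The noise changes each stage cost by at most $\frac\sigma2(\|g_t\|+\|h_t\|_\infty)$. Its mean is at most $\sigma\sqrt k$, because $k\ge11$. Thus the perturbed first-stage error is at least

$$
\frac{1-(E_0w_1)_{s_0}}{4e\sqrt k}-2\sigma k^{3/2}\ \ge\ \frac{1-(E_0w_1)_{s_0}}{4e\sqrt k}-\frac1{200\sqrt k}. \tag{4.1}
$$

*Hidden information.* In a subtree of height $j$, the symbols of any fixed set of fewer than $2^j$ leaves are independent of the subtree's root symbol. For $j=0$, the set is empty. For $j\ge1$, at most one child has $2^{j-1}$ or more of these leaves below it. By induction, the leaves below the other children are independent of those children's symbols. The symbol of the exceptional child is uniform, whatever its parent's symbol. This proves the assertion.

Consequently, every adaptive transcript that exposes fewer than $2^{k-2}$ leaves has the same probability for all values of $s_0$. Suppose an algorithm uses at most $2^{k-4}$ expected samples. It reaches $2^{k-2}$ samples with probability at most $1/4$. Hence

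$$
\mathbb E(E_0w_1)_{s_0}\le\frac14+\frac1k\le\frac12 .
$$

By (4.1), its mean error exceeds $1/(25\sqrt k)>\sigma^{1/4}/6$. The same is then true for some fixed instance. ∎

## 5 Conclusions

Under Assumption 2.1, a multi-stage convex program admits an unbiased stochastic gradient oracle whose variance and expected cost are bounded independently of the number of stages. Its first-stage problem can therefore be solved at the optimal rate $\epsilon^{-2}$. For Gaussian noise and $\ell_1$-bounded decisions, the constant is polynomial in the dimension, and its exponential dependence on a power of $1/\sigma$ is unavoidable.

The result concerns the perturbed problem. It requires observable noise in both the costs and the linking right-hand sides, and this noise must not affect later nominal data. In particular, the turnover models of [23] have deterministic right-hand sides and are not covered as stated. We have not optimized the constants, and we make no claim of practical efficiency. It remains open to determine the correct power of $1/\sigma$, and to allow noise that also drives the future data.

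## Appendix A. Deferred Proof of Lemma 3.4

Write $\eta=r/(\mu\sqrt n)$ and $a_k=\|x^k-x^*\|$. Let $\tilde G^k$ be the direction actually used, and let $\mathbb E_k$ condition on the preceding steps. The vector $\mathbb E_k\tilde G^k$ differs from a subgradient by at most $\mu/\sqrt n$. Also,

$$
\mathbb E_k\|\tilde G^k\|^2\le\mu^2,\qquad \mathbb E_k\|\tilde G^k\|^4\le n\mu^4 .
$$

Nonexpansiveness of the projection gives

$$
a_{k+1}^2\le a_k^2-2\eta\langle\tilde G^k,x^k-x^*\rangle+\eta^2\|\tilde G^k\|^2 .
$$

Taking expectations yields $\mathbb Ea_{k+1}^2\le(1+1/n)\mathbb Ea_k^2+2r^2/n$. Hence $\mathbb Ea_k^2\le\bar a^2:=e(a_1^2+2r^2)$ for $k\le n$.

Summing the same inequality and using convexity,

$$
\begin{aligned}
n\big(F(\bar x)-F(x^*)\big)\le{}&\frac{a_1^2}{2\eta}+\frac\eta2\sum_k\|\tilde G^k\|^2+\frac\mu{\sqrt n}\sum_ka_k\\
&+\sum_k\langle\mathbb E_k\tilde G^k-\tilde G^k,x^k-x^*\rangle .
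\end{aligned}
$$

The predictable part of $\sum_k\|\tilde G^k\|^2$ is at most $n\mu^2$. Its martingale part has $L^2$ norm at most $n\mu^2$. Each of the last two terms has $L^2$ norm at most $\mu\sqrt n\,\bar a$, by the triangle inequality and by martingale orthogonality, respectively. Therefore

$$
\|F(\bar x)-F(x^*)\|_{L^2}\le\frac\mu{\sqrt n}\Big(\frac{a_1^2}{2r}+r+2\bar a\Big)\le\frac{8\mu}{\sqrt n}\Big(r+\frac{a_1^2}{r}\Big),
$$

where the last inequality uses $2a_1\le r+a_1^2/r$. ∎
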